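# The Approximability of Combinatorial Blocking Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial blocking bandit, a learner plays a feasible set of arms in every round, and each played arm must then rest for its own renewal cycle. Given a linear optimization oracle, the greedy policy earns half of the optimal reward, while the known hardness bound is $1-1/e$. In this paper, we close this gap by showing that $1/2$ is optimal. A better ratio is NP-hard to achieve and, unconditionally, takes exponentially many oracle calls. We also characterize the best ratio for every finite set of renewal cycles and give a learning algorithm that approaches it. The hard instances resemble a scheduling rule for energy-harvesting devices, in which each device selects a random slot of its cycle and is weighted by the cycle length.

## I. Introduction

Many resources that a learning system relies on must rest after use. A harvesting device has to recharge, a worker has to finish a task, and a recommended item has to become interesting again. A decision that is good now can therefore remove good decisions later. In this paper, we determine how much reward an efficient learner must lose for this reason when it selects several resources at a time.

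Blocking bandits model this situation by making an arm unavailable for a fixed number of rounds after each play [2]. Atsidakou et al. [3] introduced the combinatorial version, in which the played arms must form a feasible set. For downward-closed constraints and a $\rho$-approximate linear optimization oracle, they showed that the greedy policy and its bandit variant earn a fraction $\rho/(1+\rho)$ of the optimum. With an exact oracle this is $1/2$. A reduction from maximum coverage excludes ratios above $1-1/e$ [3], [9]. To our knowledge, neither bound has been improved.

Results for related models point to $1-1/e$. That ratio is achievable with one play per round [2], under matroid constraints [4], and for monotone recharging payoffs [6]. It can be approached for monotone last-switch-dependent payoffs [7], and concave recharging payoffs admit an approximation scheme [5]. Recent NP-hardness results for pinwheel problems concern exact scheduling with one play per round [8]. In contrast, we study the best constant under general constraints, and we find that it lies below $1-1/e$.

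There are two natural ways to schedule. One is to draw a new set from a fractional solution in every round. Requests then reach an arm at irregular times, and up to half of them find it resting. The other is to draw one cycle's worth of sets and repeat them. This earns $1-1/e$ when all arms have the same cycle. However, a set repeated for the benefit of fast arms offers nothing new to slow arms. We prove that no schedule escapes this conflict once there are enough different cycles.

To turn the conflict into a lower bound, we use random slots that resemble the client scheduling rule of Güler and Yener [1]. There, a device with renewal cycle $E$ participates in a uniformly random slot of the cycle and scales its contribution by $E$. This makes every round unbiased, however different the cycles are. We give each arm one such slot for every *key*. A learner that can use a single key throughout serves every arm at its full rate. A learner that cannot do so sees independent requests, apart from those it repeats. We then make it hard to tell the two cases apart.

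For every finite set $\mathcal E$ of cycles, this yields a threshold $\gamma(\mathcal E)$. Every smaller ratio can be attained efficiently with unknown rewards, and no larger ratio can be attained even with known rewards. The infimum of these thresholds is $1/2$. The bound $1/2$ persists when the feasible sets are listed explicitly, and $\rho/(1+\rho)$ is optimal for approximate oracles.

Several tools are borrowed. For a single cycle length, the keyed slots are Feige's partition system [9], and our communication argument follows Dobzinski, Nisan and Schapira [10]. Fixed random offsets were used algorithmically in [4], and independent sampling from a linear program in [11]. Telescoping a potential across scales is familiar from selective prediction [12], hiding a random solution from an oracle appears in [13], and the confidence-bound analysis is standard [14]. Our contributions are the inequality across cycle lengths (Lemma 3) and the tight thresholds.

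## II. Problem Formulation

### A. Bandit Setup

There are $n$ arms and a nonempty family $\mathcal I\subseteq 2^{[n]}$ that is closed under taking subsets. In round $t\in[T]$, the learner plays a set $A_t\in\mathcal I$. For each $i\in A_t$, it receives and observes an independent reward in $[0,1]$ from a fixed distribution with mean $\mu_i$. We measure a schedule by its sum of means,
$$\mathrm{Rew}(T)=\sum_{t\le T}\sum_{i\in A_t}\mu_i .$$

Given weights $w\ge0$, a *$\rho$-oracle* returns $S\in\mathcal I$ with $w(S)\ge\rho\max_{A\in\mathcal I}w(A)$, where $w(S)=\sum_{i\in S}w_i$. The oracle is *exact* if $\rho=1$. An *oracle algorithm* has no other access to $\mathcal I$. All algorithms must produce feasible schedules on every instance.

### B. Renewal Profile of the Arms

Arm $i$ has a known renewal cycle $E_i\in\mathbb N$. The rounds in which it is played must be *$E_i$-separated*, meaning that any two differ by at least $E_i$. All arms are available initially. Let $\mathrm{OPT}(T)$ be the largest reward of a feasible schedule.

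Let $N$ be the size of the instance, with cycles written in unary. An algorithm *attains* the ratio $\alpha$ if, for some constant $\beta>0$ and every given horizon $T$,
$$\alpha\,\mathrm{OPT}(T)-\mathbb E[\mathrm{Rew}(T)]\le \mathrm{poly}(N)\,T^{1-\beta}. \tag{1}$$
It is *efficient* if it runs in time $\mathrm{poly}(N,T)$, with oracle calls at unit cost.

All our lower bounds hold with known, deterministic rewards. They also apply to the random cycles allowed in [3], of which fixed cycles are a special case.

**Main Problem.** *What is the largest ratio that an efficient algorithm can attain, and how does it depend on the renewal cycles?*

## III. Learning with Repetition Patterns

Fix a finite set $\mathcal E$ that contains all cycles, and let $E_{\max}=\max\mathcal E$. Algorithm 1 has three parts: pattern selection, action sampling, and reward estimation.

> **Algorithm 1: Learning with Repetition Patterns**
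>
> **Input:** cycles $E_i$, an exact oracle, horizon $T$, and pattern length $W$.
>
> In each epoch of $W+E_{\max}$ rounds:
> 1. Compute the weights $w$ in (5).
> 2. Solve (3), and write the solution as a distribution on $\mathcal I$.
> 3. Draw a pattern $s$ from an optimal distribution $\nu$ in (2).
> 4. For each distinct symbol $k$ of $s$, draw an independent set $S_k$ from the distribution of step 2.
> 5. In round $t=1,\dots,W$ of the epoch, play the available arms of $S_{s_t}$.
> 6. Play nothing for $E_{\max}$ rounds.

### A. Pattern selection

A *pattern* is a word $s=(s_1,\dots,s_W)$, considered up to renaming of its symbols. Activate each distinct symbol independently with probability $p$, and call a position active if its symbol is active. Let $C_E(s,p)$ be the expected size of a largest $E$-separated set of active positions. Define
$$c_E(s)=\frac EW\,C_E(s,1/E).$$

There are finitely many patterns of length $W$, so the minimax theorem gives
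$$\gamma_W(\mathcal E):=\max_\nu\min_{E\in\mathcal E}\mathbb E_{s\sim\nu}[c_E(s)]=\min_\lambda\max_s\sum_{E\in\mathcal E}\lambda_Ec_E(s). \tag{2}$$
Here $\nu$ ranges over distributions on patterns and $\lambda$ over distributions on $\mathcal E$. Rational optimizers can be computed from $\mathcal E$ and $W$ alone. The threshold is
$$\gamma(\mathcal E):=\inf_{W\ge1}\gamma_W(\mathcal E).$$

### B. Action sampling

The sets are drawn from a solution of
$$\mathrm{LP}(w)=\max\Big\{\sum_iw_ix_i:\ x\in\mathrm{conv}\{\mathbf 1_S:S\in\mathcal I\},\ \ x_i\le 1/E_i\ \ \forall i\Big\}. \tag{3}$$
Since $\mathcal I$ is downward closed, an exact oracle also handles weights of either sign. By the equivalence of optimization and separation [15], we can solve (3) in polynomial time. We can also write the solution as a convex combination of at most $n+1$ feasible sets.

An optimal schedule plays arm $i$ at most $(T+E_{\max})/E_i$ times. After appending $E_{\max}$ empty rounds, its average action is feasible for (3). Hence
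$$\mathrm{OPT}(T)\le(T+E_{\max})\,\mathrm{LP}(\mu). \tag{4}$$

### C. Reward estimation

Suppose that arm $i$ has been played $n_i$ times before the epoch, with empirical mean $\hat\mu_i$. We set
$$w_i=\min\Big\{1,\ \hat\mu_i+\sqrt{2\ln(nT)/n_i}\Big\}, \tag{5}$$
rounded up to a multiple of $1/T$. If $n_i=0$, we set $w_i=1$.

## IV. Approximability Analysis

We begin with two published results that the lower bounds use.

**Fact 1** (Label Cover [16], [17], with regularity as in [9]). *For every $\delta>0$ there are finite sets $\Sigma,\Lambda$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $(V,U)$ with constant degrees, and a map $\pi_{vu}:\Sigma\to\Lambda$ on each edge. One must distinguish two cases:*

- *Yes: some $\sigma:V\to\Sigma$ and $\tau:U\to\Lambda$ satisfy $\pi_{vu}(\sigma(v))=\tau(u)$ on every edge.*
- *No: every pair $\sigma,\tau$ satisfies at most a fraction $\delta$ of the edges.*

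Let $u$ be uniform, and let $v,v'$ be independent uniform neighbors of $u$. In the No case, any two labelings $\sigma,\sigma'$ satisfy
$$\Pr\big[\pi_{vu}(\sigma(v))=\pi_{v'u}(\sigma'(v'))\big]\le\delta. \tag{6}$$
Indeed, the left side is the expected fraction of edges satisfied by $\sigma$ and the random labeling $\tau(u)=\pi_{v'u}(\sigma'(v'))$.

**Fact 2** (Set disjointness [18]). *Fix $K\ge2$. Suppose that $K$ players hold subsets of $[R]$ that are either pairwise disjoint, or share one common element and are otherwise disjoint. Every randomized blackboard protocol that distinguishes the cases with error at most $1/3$ uses $\Omega(R)$ bits.*

Our first lemma describes one epoch of the algorithm.

**Lemma 1** (Participation rate). *Given the past, arm $i$ is played at least $\gamma_W(\mathcal E)Wx_i$ times in expectation during a complete epoch, where $x$ is that epoch's solution of (3).*

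*Proof.* Each symbol requests arm $i$ independently with probability $x_i$. The arm is available at the start of the epoch. Taking each request as early as possible produces a largest $E_i$-separated set of requests. Given $s$, the expected number of plays is therefore $C_{E_i}(s,x_i)$.

Activation with probability $x_i$ can be done in two stages. First activate with probability $1/E_i$, and then retain each active symbol with probability $E_ix_i\le1$. A largest separated set from the first stage keeps an expected fraction $E_ix_i$ of its positions. Thus
$$C_{E_i}(s,x_i)\ge E_ix_i\,C_{E_i}(s,1/E_i)=Wx_i\,c_{E_i}(s).$$
Averaging over $s\sim\nu$ proves the claim. ∎

Our next construction resembles the rule of [1], but draws one slot per key instead of one per cycle. An arm with cycle $E$ holds a uniformly random map $z$ from keys to $\mathbb Z_E$. A *request* is a pair $(j,k)$ of an integer and a key, and the arm *answers* it if $z(k)\equiv j\pmod E$. A sequence of requests $(j_t,k_t)$ is *rigid* if $k_t=k_{t'}$ implies $j_t=j_{t'}$.

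**Lemma 2** (Random slots).

*(a) Every request satisfies $E\cdot\Pr[\text{the arm answers}]=1$.*

*(b) If $k_t$ is constant and $j_t\equiv t\pmod E$, the answered rounds form one residue class modulo $E$.*

*(c) For a rigid sequence, the answered rounds are distributed as the active positions of the pattern $(k_t)$ with $p=1/E$.*

*Proof.* Parts (a) and (b) follow from the definition. In (c), each key $k$ occurs with a single integer $j(k)$. The events $z(k)\equiv j(k)$ are independent across keys, and each has probability $1/E$. ∎

The next lemma is the main step. It shows that no pattern is useful at many time scales at once. For an integer $M\ge4$, let
$$L=M^2,\qquad m_\ell=M^{2\ell-1},\qquad \mathcal E_M=\{m_1,\dots,m_L\},\qquad g(x)=\frac{x}{1+x}.$$
We now allow patterns to have *blank* positions, which are never active.

**Lemma 3** (Conflict between time scales). *Let $Q\ge1$ be an integer. Let $s$ be a pattern of length $W=QM^{2L}$ with $\omega W/Q$ nonblank positions. Then*
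$$\frac1L\sum_{\ell=1}^L\frac{Qm_\ell}{W}\,C_{Q(m_\ell-1)}(s,1/m_\ell)\le g(\omega)+\frac{5+\omega}{M}. \tag{7}$$

*Proof.* For $0\le\ell\le L$, divide $[W]$ into consecutive level-$\ell$ blocks of length $b_\ell=QM^{2\ell}$. For a block $B$, let $\omega_B$ be $Q/|B|$ times its number of nonblank positions. Let $D(B)$ be its number of distinct symbols, and let $D_\ell$ be the sum of $D(B)$ over level $\ell$.

*Step 1: Removing repetitions.* Fix a block $B$ of level $\ell\ge1$. It consists of $M^2$ blocks of level $\ell-1$, which we call cells. Since $Q(m_\ell-1)\ge(M-1)b_{\ell-1}$, the positions of a separated set lie in cells whose indices differ by at least $M-1$.

Consider the pairs formed by a symbol and a cell of $B$ that contains it. Call a pair *new* if its cell is the first one in $B$ containing that symbol, and *repeated* otherwise. There are $\sum_cD(c)-D(B)$ repeated pairs.

A cell is *hit* if it has a new pair whose symbol is active. Each symbol has only one new pair, so the cells are hit independently. Cell $c$ is hit with probability
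$$h_c\le\frac{\omega_cb_{\ell-1}}{Qm_\ell}=\frac{\omega_c}{M}.$$

Let $Y_B$ be the largest number of hit cells with $(M-1)$-separated indices, and put $y_B=\mathbb E[Y_B]/M$. Within $B$, a separated set of active positions has size at most $Y_B$ plus the number of active repeated pairs. Summing over the blocks gives
$$\frac{Qm_\ell}{W}\,C_{Q(m_\ell-1)}(s,1/m_\ell)\le \operatorname{avg}_B y_B+\frac QW(D_{\ell-1}-D_\ell). \tag{8}$$

*Step 2: Bounding the independent part.* Scan the cells from left to right. Call a cell *free* if none of the previous $M-2$ cells was taken, and take every cell that is free and hit. This takes exactly $Y_B$ cells.

Let $a_c$ be the probability that $c$ is free, and let $\bar a=\operatorname{avg}_ca_c$. Being free depends only on earlier cells, so $\mathbb E[Y_B]=\sum_ca_ch_c$. Since $\operatorname{avg}_c\omega_c=\omega_B$,
$$y_B\le\operatorname{avg}_c(a_c\omega_c)\le\bar a\,\omega_B+d_B,\qquad d_B:=\tfrac12\operatorname{avg}_c|\omega_c-\omega_B|. \tag{9}$$

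Each taken cell, except possibly the last, is followed by $M-2$ cells of $B$ that are not free. Hence
$$M^2(1-\bar a)\ge(M-2)(My_B-1).$$
We also have $Y_B\le M+2$, so $y_B\le3/2$. Together these give $\bar a\le1-y_B+4/M$. Substituting into (9) and solving for $y_B$ yields
$$y_B\le g(\omega_B)+\frac4M+\frac{d_B}{1+\omega_B}. \tag{10}$$

*Step 3: Controlling uneven density.* Let $J_B=g(\omega_B)-\operatorname{avg}_cg(\omega_c)$. The identity
$$g(u)+g'(u)(x-u)-g(x)=\frac{(x-u)^2}{(1+u)^2(1+x)}$$
shows that
$$J_B=\operatorname{avg}_c\frac{(\omega_c-\omega_B)^2}{(1+\omega_B)^2(1+\omega_c)}.$$
By the Cauchy–Schwarz and AM–GM inequalities,
$$\frac{d_B}{1+\omega_B}\le\frac12\sqrt{J_B(1+\omega_B)}\le\frac{MJ_B}{4}+\frac{1+\omega_B}{4M}. \tag{11}$$

*Step 4: Summing over levels.* At every level, $\operatorname{avg}_B\omega_B=\omega$, and concavity gives $\operatorname{avg}_Bg(\omega_B)\le g(\omega)$. The two remaining terms telescope:
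$$\sum_{\ell=1}^L\operatorname{avg}_BJ_B\le g(\omega)\le1,\qquad \sum_{\ell=1}^L\frac QW(D_{\ell-1}-D_\ell)\le\frac{QD_0}{W}\le\omega.$$
By (8), (10) and (11), the left side of (7) is at most
$$g(\omega)+\frac4M+\frac{2+\omega}{4M}+\frac{\omega}{M^2}\le g(\omega)+\frac{5+\omega}{M}.\qquad ∎$$

Taking $Q=\omega=1$ in Lemma 3 and uniform $\lambda$ in (2), we obtain
$$\gamma(\mathcal E_M)\le\frac12+\frac6M. \tag{12}$$

The last lemma converts a gap in optimal values into a test. Consider horizons that are multiples of a known $T_0\le\mathrm{poly}(N)$. Call an instance *perfect* if $\mathrm{OPT}(T)=T$ at all these horizons, and *$\theta$-poor* if $\mathrm{OPT}(T)\le\theta T$ at all of them.

**Lemma 4** (Gap test). *Suppose that an algorithm attains $\alpha>\theta$. For a suitable $T=\mathrm{poly}(N)$, the event $\mathrm{Rew}(T)>\theta T$ has probability at least $(\alpha-\theta)/2$ on perfect instances. It has probability zero on $\theta$-poor instances.*

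*Proof.* Choose $T$ so that the right side of (1) is at most $(\alpha-\theta)T/2$. On a perfect instance,
$$\frac{\alpha+\theta}{2}\,T\le\mathbb E[\mathrm{Rew}(T)]\le\theta T+T\Pr[\mathrm{Rew}(T)>\theta T].$$
The second claim follows from feasibility. ∎

With these lemmas in place, we turn to the guarantees.

**Theorem 1** (Achievability). *Fix $\mathcal E$ and $\varepsilon\in(0,1)$, and let $W=\lceil E_{\max}/\varepsilon\rceil$. Algorithm 1 is efficient and, without knowing the means, satisfies*
$$(1-\varepsilon)\gamma(\mathcal E)\,\mathrm{OPT}(T)-\mathbb E[\mathrm{Rew}(T)]=O\Big(n\sqrt{T\ln(nT)}+nE_{\max}/\varepsilon\Big).$$

*Proof.* By Hoeffding's inequality, with probability at least $1-2(nT)^{-3}$ we have, in every epoch and for every arm,
$$0\le w_i-\mu_i\le2\sqrt{2\ln(nT)/n_i}+1/T.$$
The complementary event changes the expectations below by $O(1)$.

By Lemma 1, a complete epoch collects conditional expected $w$-weight at least $\gamma(\mathcal E)W\,\mathrm{LP}(w)$. When $w\ge\mu$, we have $\mathrm{LP}(w)\ge\mathrm{LP}(\mu)$. There are at least $T/(W+E_{\max})-1$ complete epochs, and $\mathrm{LP}(\mu)\le n$. By (4), the expected total $w$-weight is at least
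$$(1-\varepsilon)\gamma(\mathcal E)\,\mathrm{OPT}(T)-O(nW).$$

It remains to sum $w_i-\mu_i$ over the plays. Epochs that start with $n_i<W$ contain at most $2W$ plays of arm $i$ in total. In any other epoch, the $k$-th play of the arm has $n_i\ge k/2$. Each arm therefore contributes $O(W+\sqrt{T\ln(nT)})$. ∎

**Theorem 2** (Matching lower bounds). *Fix $\mathcal E$ and $\alpha>\gamma(\mathcal E)$, and consider instances with cycles in $\mathcal E$.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm attains $\alpha$, even on a class of instances whose exact oracle runs in polynomial time.*

*(b) There is $c>0$ such that no oracle algorithm attains $\alpha$ with $O(2^{cn})$ exact oracle calls per round, whatever its running time.*

*Proof.* Choose $W$ with $\gamma_W:=\gamma_W(\mathcal E)<\alpha$, and put $\eta=(\alpha-\gamma_W)/2$. Let $\lambda$ be optimal in (2), let $K\ge2$ be a common multiple of $\mathcal E$, and let $T_0=KW$.

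*(a)* Take an instance from Fact 1 with $\delta=\eta/W^2$. A *test* is a tuple $e=(u,v_0,\dots,v_{K-1})$ in which every $v_j$ is a neighbor of $u$, with repetitions allowed. Let $\mathcal T$ be the set of tests.

Create an arm $(e,E,z)$ for every $e\in\mathcal T$, $E\in\mathcal E$ and $z:\Lambda\to\mathbb Z_E$. Give it cycle $E$ and mean
$$\mu_{(e,E,z)}=E\cdot\frac{\lambda_E}{|\mathcal T|\,E^{|\Lambda|}}\le1.$$
The reward of a schedule is then the expectation of $E$ times the number of plays of a random arm, where $e$ and $z$ are uniform and $E\sim\lambda$.

For $0\le j<K$ and $\sigma:V\to\Sigma$, define
$$S(j,\sigma)=\big\{(e,E,z):\ z(\pi_{v_ju}(\sigma(v_j)))\equiv j \pmod E\big\}.$$
Let $\mathcal I$ consist of all subsets of these sets. By Lemma 2(a), each $S(j,\sigma)$ has total mean $1$.

The number of arms is polynomial. For fixed $j$, the arms are partitioned by the vertex $v_j$, and membership within one part depends on a single label. Choosing the best label in each part, and then the best $j$, gives an exact polynomial-time oracle.

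In the Yes case, play $S(t\bmod K,\sigma)$ in round $t$, where $\sigma$ is the satisfying labeling. Each arm sees only the key $\tau(u)$. By Lemma 2(b) the schedule is feasible, so the instance is perfect.

In the No case, consider $W$ consecutive rounds of any schedule, with $A_t\subseteq S(j_t,\sigma_t)$. The arms of test $e$ can be played only when they answer the requests
$$\big(j_t,\ \pi_{v_{j_t}u}(\sigma_t(v_{j_t}))\big).$$
By (6) and a union bound over pairs of rounds, this sequence is rigid for all but a fraction $W^2\delta=\eta$ of the tests.

Given a rigid test with key pattern $s$, Lemma 2(c) bounds the conditional reward by $W\sum_E\lambda_Ec_E(s)\le W\gamma_W$. Given any other test, Lemma 2(a) bounds it by $W$. The instance is therefore $(\gamma_W+\eta)$-poor. Lemma 4 now decides Label Cover with one-sided error.

*(b)* For each $E\in\mathcal E$, create $h$ arms with cycle $E$ and mean $E\lambda_E/h$, where $h$ is large. Use the key set $[R]$, and give the arms independent random maps $z_i$. For $0\le j<K$, let $S(j,k)$ be the set of arms that answer $(j,k)$.

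Fix a rigid sequence of $W$ requests. The best reward with $A_t\subseteq S(j_t,k_t)$ is a sum of $n=h|\mathcal E|$ independent terms in $[0,E_{\max}W/h]$. By Lemma 2(c), its mean is at most $W\gamma_W$. By Hoeffding's inequality, it exceeds $W(\gamma_W+\eta)$ with probability at most
$$\exp\!\Big(-\frac{2\eta^2h}{|\mathcal E|E_{\max}^2}\Big).$$
There are at most $(KR)^W$ sequences. For some $R=2^{\Theta(n)}$, we can therefore fix the maps so that no rigid sequence exceeds this value.

Given $X_0,\dots,X_{K-1}\subseteq[R]$, let $\mathcal I$ consist of the empty set and all subsets of the sets $S(j,k)$ with $k\in X_j$.

If the sets $X_j$ share a key $k$, then playing $S(t\bmod K,k)$ uses each arm $i$ exactly $T/E_i$ times. This is the maximum possible, so the instance is perfect. If the sets are pairwise disjoint, every allowed sequence is rigid, and the instance is $(\gamma_W+\eta)$-poor.

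Let player $j$ hold $X_j$, and let the players simulate the algorithm with shared randomness. They answer an oracle call by each announcing their best key, which takes $O(\log R)$ bits. A constant number of runs of the test in Lemma 4 solves set disjointness. By Fact 2, this requires $\Omega(R/\log R)=2^{\Omega(n)}$ oracle calls within $\mathrm{poly}(n)$ rounds. ∎

**Theorem 3** (The ratio $1/2$ is optimal). *Let $\alpha>1/2$.*

*(a) Both conclusions of Theorem 2 hold for a set of cycles that depends only on $\alpha$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm attains $\alpha$ when the maximal feasible sets are listed in the input and the cycles are polynomially bounded.*

*Proof.* Part (a) follows from Theorem 2 and (12).

For (b), choose $M\ge4$ with $1/2+10/M<\alpha$, and set
$$K=m_L,\qquad H=M^{2L+1},\qquad \delta=\frac1{MK^2H^2}.$$
Take a Label Cover instance with this $\delta$, define tests as before, and let $Q=|V|$.

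Create an arm $(e,\ell,z)$ for every $e\in\mathcal T$, $\ell\in[L]$ and $z:\Lambda\to\mathbb Z_{m_\ell}$. Give it cycle $Q(m_\ell-1)$ and mean
$$\frac{Qm_\ell}{L\,|\mathcal T|\,m_\ell^{|\Lambda|}}\le1.$$
The family $\mathcal I$ is generated by the $KQ|\Sigma|$ sets
$$S(j,q,a)=\big\{(e,\ell,z):\ v_j=q,\ \ z(\pi_{qu}(a))\equiv j\pmod{m_\ell}\big\},$$
where $0\le j<K$, $q\in V$ and $a\in\Sigma$. By biregularity and Lemma 2(a), each has total mean $1$.

In the Yes case, proceed in phases $r=0,1,\dots$ of $Q$ rounds each. In phase $r$, play $S(r\bmod K,q,\sigma(q))$ once for every $q\in V$. An arm of level $\ell$ is requested once in every $m_\ell$-th phase, so its requests are more than $Q(m_\ell-1)$ rounds apart. The instance is perfect.

In the No case, consider $W=QM^{2L}$ consecutive rounds, with $A_t\subseteq S(j_t,q_t,a_t)$. Test $e$ receives the request $(j_t,\pi_{q_tu}(a_t))$ if $v_{j_t}=q_t$, and a blank otherwise. Let $\omega_eW/Q$ be its number of requests. Biregularity gives $\operatorname{avg}_e\omega_e=1$.

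Call a pair $(j,q)$ *heavy* if it is used in more than $H$ of these rounds. There are at most $W/H$ heavy pairs. The fraction of tests for which some $(j,v_j)$ is heavy is therefore at most $W/(HQ)=1/M$.

For each $(j,q)$, independently choose $\sigma_j(q)$ uniformly among the labels used with that pair, or arbitrarily if there are none. Suppose that a test has no heavy pair and its requests are not rigid. Then, for some $j\ne j'$, the labelings $\sigma_j$ and $\sigma_{j'}$ give it the same key with probability at least $H^{-2}$. By (6), such tests have fraction at most $K^2H^2\delta=1/M$.

Thus all but a fraction $2/M$ of the tests are rigid. Given any test, the cycles alone bound the conditional reward by
$$\max_\ell\ Qm_\ell\Big(\frac{W}{Q(m_\ell-1)}+1\Big)\le2W.$$
Given a rigid test, Lemmas 2(c) and 3 bound it by $W\big(g(\omega_e)+(5+\omega_e)/M\big)$. This expression is nonnegative and concave in $\omega_e$. Averaging over the tests, the reward is at most
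$$W\Big(\frac12+\frac6M+\frac4M\Big).$$
The instance is $(1/2+10/M)$-poor with $T_0=W$, and Lemma 4 applies. ∎

**Theorem 4** (Approximate oracles). *Let $0<\rho<1$ and $\alpha>\rho/(1+\rho)$. There are a finite set of cycles and $c>0$ for which no oracle algorithm attains $\alpha$ with $O(2^{cn})$ calls per round to a $\rho$-oracle.*

*Proof.* Choose $M\ge4$ and $0<\eta<1-\rho$ such that
$$\theta:=g(\rho+\eta)+6/M+2\eta<\alpha.$$
For each $E\in\mathcal E_M$, create $h$ arms with cycle $E$ and mean $E/(Lh)$. Let $T_0=W=M^{2L}$. Draw $h$ *decoy* sets, placing arm $i$ in each one independently with probability $(\rho+\eta)/E_i$.

For a fixed sequence of $W$ decoy indices, this is equivalent to blanking each symbol with probability $1-\rho-\eta$ and activating the others with probability $1/E_i$. By Lemma 3 and concavity, the expected best reward inside these decoys is at most $W(\theta-2\eta)$.

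Now apply Hoeffding's inequality, with union bounds over the $h^W$ sequences and the $n$ arms. For large $h$, we can fix decoys with two properties:

- Any $W$ consecutive rounds played inside decoys earn at most $W(\theta-\eta)$.
- Each arm $i$ lies in at least a fraction $\rho/E_i$ of the decoys.

Let $f=\lfloor\eta h/E_{\max}\rfloor$. Let $\mathcal I_0$ consist of all sets that have at most $f$ arms outside some decoy. These extra arms earn at most $\eta$ per round, so $\mathcal I_0$ is $\theta$-poor.

Given $w\ne0$, let $F$ be the $f$ heaviest arms, and put $b=\sum_{i\notin F}w_i/E_i$. Averaging over the decoys shows that an exact oracle for $\mathcal I_0$ returns weight at least $w(F)+\rho b$.

Give each arm one independent uniform slot $z_i$, and let $S_j=\{i:z_i\equiv j\pmod{E_i}\}$ for $0\le j<m_L$. Form $\mathcal I_1$ by adding all subsets of these sets to $\mathcal I_0$. By Lemma 2(b), $\mathcal I_1$ is perfect.

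Every weight outside $F$ is at most $w(F)/f$, and $f=\Omega(n)$. For fixed $w$, Hoeffding's inequality therefore shows that, with probability $1-e^{-\Omega(n)}$,
$$w(S_j\setminus F)\le b+(1/\rho-1)\,w(F)\qquad\text{for all }j.$$
On this event $\rho\,w(S_j)\le w(F)+\rho b$. The answer for $\mathcal I_0$ is then a valid $\rho$-approximate answer for $\mathcal I_1$.

Let the oracle for $\mathcal I_1$ return that answer whenever it is valid, and an optimal set otherwise. Queries made in a run on $\mathcal I_0$ are independent of the slots. For small $c$ and $T=\mathrm{poly}(n)$, a union bound shows that the two runs coincide with probability $1-o(1)$.

Hence, for some choice of slots, the expected reward on $\mathcal I_1$ is at most $(\theta+o(1))T$. Since $\mathrm{OPT}(T)=T$, this contradicts (1) for a large enough polynomial $T$. ∎

## V. Benchmarks

We now compare the thresholds with three simple policies. All comparisons are analytical.

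**Benchmark 1: Greedy selection.** This policy calls a $\rho$-oracle on the means of the available arms and plays the available part of the answer. For completeness, we derive the guarantee of [3] for fixed cycles and known means.

Let $x$ be optimal for $\mathrm{LP}(\mu)$. Each round earns at least $\rho\sum_{i\text{ available}}\mu_ix_i$. A play blocks arm $i$ for fewer than $E_i$ rounds, and $E_ix_i\le1$. Therefore
$$\mathrm{Rew}(T)\ge\rho\big(T\,\mathrm{LP}(\mu)-\mathrm{Rew}(T)\big).$$
By (4), the policy attains $\rho/(1+\rho)$. Theorems 3 and 4 match this for every $\rho\in(0,1]$.

**Benchmark 2: Independent draws.** Let all symbols of $s$ be distinct, and put $P=C_E(s,1/E)$. Under earliest-first service, the expected number of rounds in which the arm is available is $EP$. The expected number in which it is blocked is at most $(E-1)P$. Thus $W\le(2E-1)P$, and
$$\gamma(\mathcal E)\ge\frac{E_{\max}}{2E_{\max}-1}.$$
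Together with (12), this gives $\inf_{\mathcal E}\gamma(\mathcal E)=1/2$.

**Benchmark 3: Periodic repetition.** Let $\mathcal E=\{E\}$, and cycle through $E$ symbols. Some symbol is active with probability $1-(1-1/E)^E$. By symmetry, a uniformly chosen active symbol occupies $W/E$ positions in expectation. Conversely, a pattern of length $E$ allows at most one play and has at most $E$ symbols. Hence
$$\gamma(\{E\})=1-(1-1/E)^E.$$
This is the classical coverage ratio, so no reduction with a single cycle length could go below $1-1/e$.

**The role of the recharge rule.** In [1], energy returns at fixed times, and an arm may be used once in each aligned interval of $E_i$ rounds. Independent draws then serve the arm in an interval with probability
$$1-(1-x_i)^{E_i}\ge(1-1/e)E_ix_i .$$
That model allows the ratio $1-1/e$ for every collection of cycles. The drop to $1/2$ thus needs both unequal cycles and a recharge that starts at the time of use.

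## VI. Conclusion

We have shown that the greedy ratio for combinatorial blocking bandits cannot be improved in general, with either exact or approximate oracles. For a fixed set of renewal cycles and an exact oracle, the threshold is $\gamma(\mathcal E)$, and it can be approached while the rewards are being learned. Two questions remain: whether $\gamma(\mathcal E)$ has a closed form beyond a single cycle, and how quickly $\gamma(\{1,\dots,D\})$ tends to $1/2$.
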